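\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sinf}{\mathbf{S}}
\newcommand{\sh}[1]{\mathcal{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Information cohomology of vector-valued observables without continuity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information cohomology without continuity assumptions}
\institute{}
\maketitle

\begin{abstract}
We compute the first information cohomology of categories of linear observables that are generated by scalar (more generally, elementary) observables connected by linear relations. The laws have an integrable log-density on an affine subspace and an integer part of finite entropy. The functionals are only required to have absolutely convergent conditional averages, and no discrete observables are needed. The cohomology is spanned by the differential entropy and the dimension if the structure is unimodular, and by the dimension alone otherwise. If each law carries a Euclidean metric that is marginalized and conditioned with it, the entropy is always a cocycle; for the category of all linear observables on a space of dimension at least two, the entropy and the dimension then span the cohomology. These results replace a conditional theorem of Vigneaux, whose hypotheses turn out to be incompatible.
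\end{abstract}

\section{Introduction}

In the information cohomology of Baudot and Bennequin \cite{BB}, the chain rule is a cocycle equation in degree one. For finite observables that satisfy a nondegeneracy condition, its measurable solutions are the multiples of Shannon entropy \cite{BB,V20}. Vigneaux carried the theory over to vector-valued observables, first for gaussian laws \cite{V19} and then for more general densities \cite{V21}. The main theorem of \cite{V21} states that a $1$-cocycle, evaluated on a law with a density, is a combination of the differential entropy and the dimension. It assumes that the cocycle is continuous in total variation, that discrete observables of every cardinality are available, and that there is a class of laws with four prescribed properties. We know of no later improvement: recent computations such as \cite{LKS} concern finite observables. Older axiomatic treatments of the differential entropy, such as \cite{Hatori}, add further postulates to the chain rule.

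The class of laws postulated in \cite{V21} does not exist (Proposition~\ref{prop:empty}). We prove here an unconditional theorem, which also dispenses with continuity and with discrete observables. It holds for the laws that satisfy two finiteness conditions going back to R\'enyi \cite{Renyi}, and for subclasses defined by moments or by compact support. The structure is assumed to be \emph{connected}, in the sense of Section~\ref{sec:structure}; three observables $\xi$, $\eta$, $\xi+\eta$ are enough. Every $1$-cocycle is then a combination of entropy and dimension, with the same two coefficients for all observables and all laws, degenerate ones included (Theorem~\ref{thm:main}).

We also decide which combinations are cocycles. The entropy is obstructed by a group $\Gamma$ of Jacobians, and occurs exactly when $\Gamma$ is trivial. For the structure generated by a finite connected family of linear forms, this means that their matroid is regular (Corollary~\ref{cor:matroid}). The obstruction disappears when the reference metric is transported along with the law, and Theorem~\ref{thm:metric} computes the resulting cohomology. Finally, adjoining discrete observables to a connected structure changes neither answer (Theorem~\ref{thm:mixed}).

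Two ideas are borrowed from Vigneaux: evaluating a cocycle on a mixture by conditioning in both orders \cite{V21}, and letting the coefficients depend on a Euclidean reference measure \cite{V19,V21}. In place of his kernel estimates, we use exact couplings with a uniform variable. They make the cocycle equation itself perform the passage to the limit.

\section{Background on information cohomology}\label{sec:known}

We refer to \cite{V19,V20} for the foundations. An information structure is a poset $\Sinf$ of observables with a terminal object, together with measurable spaces $E_X$ and surjections $\pi^{YX}:E_X\to E_Y$ for the arrows $X\to Y$. Put $\sh S_X=\{Y: X\to Y\}$. Two observables are \emph{compatible} if they lie in a common $\sh S_Z$. Compatible $X$ and $Y$ have a product $X\wedge Y$, and $E_{X\wedge Y}$ embeds in $E_X\times E_Y$.

Let $\rho$ be a law on $E_Z$ and $X,Y\in\sh S_Z$. We write $\rho_Y$ for the marginal on $E_Y$, $\rho|_{Y=y}$ for the conditional laws, defined by disintegration \cite{CP}, and $\rho_{X|y}$ for $(\rho|_{Y=y})_X$. A family $\sh Q(X)$ of sets of laws is \emph{adapted} if it contains the marginals and almost all the conditionals of its members. Observables act on functionals by
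\begin{equation}\label{eq:action}
Y.\phi(\rho)=\int_{E_Y}\phi(\rho|_{Y=y})\dd\rho_Y(y).
\end{equation}
Let $\sh F$ be a presheaf of functionals on $\sh Q$ that is a module for this action. After locality is taken into account, a \emph{$1$-cocycle} is a family $\Phi_X\in\sh F(X)$ such that
\begin{equation}\label{eq:cocycle}
\Phi_{X\wedge Y}(\rho)=\Phi_X(\rho_X)+\int_{E_X}\Phi_Y(\rho_{Y|x})\dd\rho_X(x)
\end{equation}
for all compatible $X,Y$ and all $\rho\in\sh Q(X\wedge Y)$. The $0$-cochains are constants and have zero coboundary, so $H^1(\Sinf,\sh F)$ is the space of solutions of \eqref{eq:cocycle}. The case $X=Y$ shows that cocycles vanish on Dirac masses.

We denote Shannon entropy by $H$, and put $S_\mu(\rho)=-\int\log(\mathrm d\rho/\mathrm d\mu)\dd\rho$. For the Lebesgue measure of $\Rr^k$ we write $h$ instead of $S_\mu$. From the discrete theory we need only the following result.

\begin{proposition}[Tverberg \cite{Tverberg}; see also {\cite[Ch.~3]{AD}}]\label{prop:tverberg}
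Let $u:[0,1]\to\Rr$ be Lebesgue integrable, with $u(0)=0$, $u(t)=u(1-t)$, and
\begin{equation}\label{eq:feith}
u(t)+(1-t)\,u\Big(\frac{s}{1-t}\Big)=u(s)+(1-s)\,u\Big(\frac{t}{1-s}\Big)
\end{equation}
for $s,t\in[0,1)$, $s+t\le1$. Then $u(t)=bH(t,1-t)$ for some $b\in\Rr$.
\end{proposition}

\section{The linear model}

\subsection{Information structure, supports, and frames}\label{sec:structure}

Let $E$ be a finite-dimensional real vector space. Let $\Sinf$ be a set of subspaces of $E$, ordered by inclusion, that contains $E$ and the intersection of any two compatible members. Put $E_X=E/X$, with the quotient maps. We also fix, for each $X$, a set $\sh N(X)$ of vector subspaces of $E_X$, such that $E_X\in\sh N(X)$ and
\[
\pi^{YX}(A)\in\sh N(Y),\qquad A\cap\ker\pi^{YX}\in\sh N(X)\qquad(A\in\sh N(X),\ X\to Y).
\]
We call $(\Sinf,\sh N)$ a \emph{linear structure}. The laws will be carried by the translates of the spaces in $\sh N(X)$. If $\Sinf$ is closed under intersections, the modular law shows that one may take $\sh N(X)=\{(W+X)/X: W\in\Sinf\}$. These are the \emph{standard supports}.

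An observable $X$ is \emph{elementary} if $E_X\neq0$ and $\sh N(X)=\{0,E_X\}$. Scalar observables, those with $\dim E_X=1$, are always elementary. The structure is \emph{atomistic} if every observable is a finite, possibly empty, product of elementary ones.

If $X\ne Y$ are compatible and elementary, then
\begin{equation}\label{eq:product}
E_{X\wedge Y}=E_X\times E_Y .
\end{equation}
Indeed, the image in $E_Y$ of the kernel of $E_{X\wedge Y}\to E_X$ is $0$ or $E_Y$. In the first case $X\to Y$, and $\ker\pi^{YX}\in\{0,E_X\}$ gives $X=Y$ or $E_Y=0$, which is excluded.

A \emph{link} between such $X$ and $Y$ is a linear isomorphism $T:E_X\to E_Y$ whose graph belongs to $\sh N(X\wedge Y)$. Its inverse is again a link. Fix a Lebesgue measure $\mu_X$ on each elementary $E_X$, and let $|T|>0$ be the Jacobian of $T$, so that $S_{\mu_Y}(T_*\rho)=S_{\mu_X}(\rho)+\log|T|$.

A \emph{frame} of $A\in\sh N(Z)$ is a finite set $B\subset\sh S_Z$ of elementary observables such that $\pi_B=(\pi^{XZ})_{X\in B}$ maps $A$ bijectively onto $\prod_{X\in B}E_X$. We give this product the measure $\mu_B=\bigotimes_{X\in B}\mu_X$. The next lemma adapts the usual exchange argument for bases.

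\begin{lemma}\label{lem:frames}
Let $(\Sinf,\sh N)$ be atomistic and $A\in\sh N(Z)$.
\begin{enumerate}
\item[(i)] $A$ has a frame.
\item[(ii)] Let $Z=Y\wedge W$, let $B'$ be a frame of $\pi^{YZ}(A)$, and let $B''$ be a frame of $\pi^{WZ}(A\cap\ker\pi^{YZ})$. Then $B'$ and $B''$ are disjoint, and their union is a frame of $A$.
\item[(iii)] Any two frames of $A$ are joined by a finite sequence of frames in which each step replaces one observable $X$ by another one $Y$, and the change of coordinates has Jacobian $|T|$ for some link $T:E_X\to E_Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite set $I\subset\sh S_Z$ of elementary observables, $A_I:=A\cap\ker\pi_I$ belongs to $\sh N(Z)$. Hence $\pi^{XZ}(A_I)$ is $0$ or $E_X$ for each elementary $X\in\sh S_Z$. If $\pi_I|_A$ is onto and $\pi^{XZ}(A_I)\neq0$, then $X\notin I$ and $\pi_{I\cup\{X\}}|_A$ is onto.

(i) Take $I$ maximal such that $\pi_I|_A$ is onto. All elementary observables in $\sh S_Z$ vanish on $A_I$, so $A_I=0$.

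(ii) We have $A_{B'}=A\cap\ker\pi^{YZ}$, and $\pi^{WZ}$ is injective on this space. So $\pi_{B''}$ is bijective on $A_{B'}$, which gives both claims.

(iii) Let $B\neq B'$ be frames. By counting dimensions there is $X\in B\setminus B'$. Put $I=B\setminus\{X\}$; then $\pi^{XZ}$ maps $A_I$ isomorphically onto $E_X$. Some $Y\in B'$ does not vanish on $A_I$, so $Y\notin B$ and $\pi^{YZ}(A_I)=E_Y$. The space $A_{I\cup\{Y\}}$ is strictly contained in $A_I$. Its image in $E_X$ is therefore $0$, and $A_{I\cup\{Y\}}=0$. Thus $I\cup\{Y\}$ is a frame, and the image of $A_I$ in $E_{X\wedge Y}$ is the graph of a link $T$. The change of coordinates is block triangular, with diagonal blocks the identity and $T$. Conclude by induction on $|B\setminus B'|$. \qed
\end{proof}

\begin{definition}
An atomistic structure is \emph{connected} if it has at least two elementary observables and any two of them are joined by a chain of links. The products of the Jacobians along closed chains then form a subgroup $\Gamma$ of $\Rr_{>0}$, independent of the measures $\mu_X$. The structure is \emph{unimodular} if $\Gamma=\{1\}$.
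\end{definition}

On a connected structure we always obtain the measures $\mu_X$ by transporting one of them along chosen chains of links. Then $|T|\in\Gamma$ for every link $T$. In the unimodular case, Lemma~\ref{lem:frames}(iii) shows that the pull-back $\mu_A$ of $\mu_B$ to $A$, or to a translate of $A$, does not depend on the frame $B$.

\begin{example}\label{ex:basic}
We use standard supports. The observables $\xi$, $\eta$, $\xi+\eta$ on $E=\Rr^d\times\Rr^d$ generate a connected structure. Its links are $\pm\mathrm{id}$, so it is unimodular. If $\Sinf$ consists of all subspaces of $E$ and $\dim E\geq2$, every isomorphism between the ranges of two distinct scalar observables is a link. This structure is connected, with $\Gamma=\Rr_{>0}$.
\end{example}

\subsection{Laws and functionals}\label{sec:laws}

The third and fourth conditions of \cite[Sec.~3.2]{V21} ask that the entropy be continuous in total variation on the laws in $\sh Q(X)$ with a given carrier, and that $\sh Q(X)$ contain the gaussian mixtures. A standard kind of example rules this out.

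\begin{proposition}\label{prop:empty}
For $d\geq1$, the entropy is not continuous in total variation on the gaussian mixtures of $\Rr^d$. Hence the two conditions are incompatible as soon as some continuous observable is nontrivial.
\end{proposition}

\begin{proof}
Let $\gamma_\sigma$ be the centered gaussian law with covariance $\sigma^2I$. Put $\rho_\varepsilon=(1-\varepsilon)\gamma_1+\varepsilon\gamma_\sigma$, where $\log\sigma=\varepsilon^{-2}$. Then $\|\rho_\varepsilon-\gamma_1\|_{TV}\le\varepsilon$, while concavity gives $h(\rho_\varepsilon)\ge h(\gamma_1)+d/\varepsilon$. \qed
\end{proof}

For a random vector $\xi$, let $\fl\xi$ be its coordinatewise integer part. The finiteness of $H(\fl\xi)$ is preserved by affine maps, because the images of the unit cubes of the grid meet a bounded number of such cubes. It holds if $\mathbb E|\xi|<\infty$, since an integer-valued variable with finite mean has finite entropy.

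A law on a finite-dimensional vector space is a \emph{R\'enyi law} if it has a density $f$ on an affine subspace, its \emph{carrier}, and
\[
\int f\,|\log f|<\infty,\qquad H(\fl\xi)<\infty
\]
in affine coordinates $\xi$ on the carrier. The choice of coordinates does not matter, and Dirac masses are included. The \emph{direction} of the law is the vector space parallel to its carrier. The chain rule below is classical (see \cite{V21b} for general disintegrations); what we need is that all its terms converge.

\begin{lemma}\label{lem:renyi}
Let $(\xi,\eta)$ have a R\'enyi law with a density on $\Rr^m\times\Rr^n$. Then the law of $\xi$ and almost all the conditional laws of $\eta$ given $\xi=x$ are R\'enyi laws with densities, $x\mapsto h(\eta\mid\xi=x)$ is integrable, and
\[
h(\xi,\eta)=h(\xi)+\int h(\eta\mid\xi=x)\dd\mathbb P_\xi(x).
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $\xi$, and $q(x)=\mathbb P(\fl\xi=\fl x)$. Then $q\le1$ is a density and $-f\log f\le-f\log q+q$. So the negative part of $\log f(\xi)$ has mean at most $H(\fl\xi)+1<\infty$. By concavity, the mean of $H(\fl\eta\mid\xi=x)$ is at most $H(\fl\eta)<\infty$. The same bound, applied to the conditional densities, thus shows that $\log f(\eta|\xi)$ has an integrable negative part. The sum $\log f(\xi)+\log f(\eta|\xi)$ is integrable by hypothesis. Hence both terms are integrable, and Fubini's theorem finishes the proof. \qed
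\end{proof}

A linear map $\pi$ restricted to a carrier is a projection in suitable coordinates. So a R\'enyi law with direction $A$ has a R\'enyi image with direction $\pi(A)$, and R\'enyi conditionals with direction $A\cap\ker\pi$.

\begin{remark}
The condition on $\fl\xi$ is unavoidable if entropies are to stay finite after adding an independent vector $U$, uniform on $[0,1]^k$; compare the example in \cite{BC}. Indeed, $h(\xi+U)$ is the average, over all translates of the unit grid, of the entropy of the cell containing $\xi$. Each of these entropies is at least $H(\fl\xi)-k\log2$.
\end{remark}

A class $\sh C$ of R\'enyi laws is \emph{admissible} if:
\begin{enumerate}
\item[(C1)] it contains the R\'enyi laws with compact support;
\item[(C2)] it contains the affine images of its members, and almost all their conditionals under any linear map;
\item[(C3)] it contains every R\'enyi law on a product $V\times W$ whose first marginal is in $\sh C$ and whose second marginal has compact support.
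\end{enumerate}
By Lemma~\ref{lem:renyi}, the class of all R\'enyi laws is admissible. So are the subclasses with a finite moment of a given order $p>0$, with all moments finite, or with compact support. All but the last contain the finite gaussian mixtures.

\emph{From now on $\sh C$ is any admissible class, and $\sh Q(X)$ is the set of its laws on $E_X$ with direction in $\sh N(X)$.} This family is adapted.

Let $\sh F(X)$ be the space of all functions $\phi:\sh Q(X)\to\Rr$ with the following property: for every $Z\to X$, $Y\in\sh S_Z$ and $\rho\in\sh Q(Z)$, the function $y\mapsto\phi(\rho_{X|y})$ is integrable for the completion of $\rho_Y$. No topology or $\sigma$-algebra on $\sh Q(X)$ is involved. Clearly $\sh F$ is a presheaf. Conditioning on $Y\in\sh S_X$ commutes with marginalization to $X$, and conditioning successively on $W$ and $Y$ is almost surely conditioning on $W\wedge Y$. By Fubini's theorem for disintegrations, \eqref{eq:action} therefore preserves $\sh F(X)$ and makes $\sh F$ a module.

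Any module of functionals on $\sh Q$ for which \eqref{eq:action} converges absolutely is contained in $\sh F$. Its first cohomology is thus a subspace of $H^1(\Sinf,\sh F)$.

\section{Computation of $1$-cocycles}

\subsection{A functional equation for two observables}

Let $D_k$ be the set of densities on $\Rr^k$ whose laws are in $\sh C$. For $r\in D_{m+n}$, denote by $r_1,r_2$ the marginal densities and by $r_{2|x},r_{1|y}$ the conditional ones.

\begin{proposition}\label{prop:core}
Let $m,n\geq1$, and let $F:D_m\to\Rr$ and $G:D_n\to\Rr$ be invariant under translations. Suppose that for every $r\in D_{m+n}$,
\begin{equation}\label{eq:two}
F(r_1)+\int G(r_{2|x})\,r_1(x)\dd x=G(r_2)+\int F(r_{1|y})\,r_2(y)\dd y,
\end{equation}
both integrands being Lebesgue integrable. Then $F=bh+c$ and $G=bh+c'$ for some $b,c,c'\in\Rr$.
\end{proposition}

\begin{proof}
The hypotheses are symmetric in $F$ and $G$. They are satisfied by $(h,h)$ and by pairs of constants, so we may subtract such pairs. By (C1), a density $f$ with compact support is in $D_k$ if and only if $\int f\log^+f<\infty$. This condition is stable under finite mixtures and tensor products. We call two densities \emph{disjoint} if their product is zero.

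\smallskip\noindent\emph{Step 1: disjoint mixtures.} Take disjoint $f_1,f_2\in D_m$ and disjoint $g_1,g_2\in D_n$, all with compact support. Put
\[
u(t)=F(tf_1+(1-t)f_2)-tF(f_1)-(1-t)F(f_2),
\]
and define $v$ in the same way from $G,g_1,g_2$. Both vanish at $0$ and $1$. Let $P$ be a probability on $\{1,2\}^2$, with row sums $p_i$ and column sums $q_j$. For $r=\sum P_{ij}f_i\otimes g_j$, equation \eqref{eq:two} becomes
\[
u(p_1)+\sum_ip_i\,v(P_{i1}/p_i)=v(q_1)+\sum_jq_j\,u(P_{1j}/q_j),
\]
where terms of weight zero are omitted. Diagonal matrices give $u=v$; in particular this function does not depend on the choice of either pair. Antidiagonal matrices give $u(t)=u(1-t)$. The matrix with rows $(s,1-s-t)$ and $(0,t)$ then gives \eqref{eq:feith}.

To see that $v$ is integrable, take $g_1,g_2$ uniform on disjoint cubes and $r(x,y)=x_1g_1(y)+(1-x_1)g_2(y)$ for $x\in[0,1]^m$. Then $G(r_{2|x})$ equals $v(x_1)$ plus an affine function of $x_1$, and is integrable by hypothesis. Proposition~\ref{prop:tverberg} now gives $u(t)=bH(t,1-t)$. After subtracting $(bh,bh)$, we may assume $u=v=0$.

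\smallskip\noindent\emph{Step 2: finite mixtures.} Keep $g_1,g_2$ disjoint, but allow $f_1,f_2$ to overlap. Take $r=tf_1\otimes g_1+(1-t)f_2\otimes g_2$. The conditionals $r_{2|x}$ lie on the segment $[g_1,g_2]$, on which $G$ is affine, and their mean is $r_2$. So the integral on the left of \eqref{eq:two} equals $G(r_2)$, and
\[
F(tf_1+(1-t)f_2)=tF(f_1)+(1-t)F(f_2).
\]
Thus $F$, and likewise $G$, is affine on densities with compact support.

\smallskip\noindent\emph{Step 3: cubes and slabs.} The uniform density on a dyadic cube is a mixture of translates of the uniform density on a cube of half the side. So $F$ takes a single value $c$ on all these densities, and $G$ a single value $c'$. After subtracting $(c,c')$, both functionals vanish on \emph{step densities}, that is, finite mixtures of uniform densities on dyadic cubes. We must show that $F=G=0$.

Let $w_t$ be uniform on the slab $[0,t]\times[0,1]^{n-1}$. By Step 2 and translation invariance, $t\mapsto tG(w_t)$ is additive on $(0,\infty)$, and it vanishes at $1$. It is measurable on $[1,2]$, as one sees from $r(x,y)=w_{1+x_1}(y)$, $x\in[0,1]^m$. Hence it is zero. So $G$ vanishes on all translates of the $w_t$, and the analogous statement holds for $F$.

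\smallskip\noindent\emph{Step 4: countable mixtures.} Let $f=\sum_ip_if_i$ be a countable mixture of densities on $\Rr^m$, with $p_i>0$. We claim that the $f_i$ and $f$ belong to $D_m$, and that
\begin{equation}\label{eq:countable}
F(f)=\sum_ip_iF(f_i),
\end{equation}
provided that $H(p)<\infty$ and one of the following holds:
\begin{enumerate}
\item[(a)] $f\in D_m$ and the $f_i$ are pairwise disjoint;
\item[(b)] the $f_i$ are supported in a common compact set and are bounded in $L^2$.
\end{enumerate}
Cut $[0,1]^n$ into slabs of volumes $p_i$, and let $g_i$ be uniform on the $i$th slab. The density $r=\sum p_if_i\otimes g_i$ equals $f_i(x)$ when $y$ is in the $i$th slab, so
\[
\int r|\log r|=\sum_ip_i\int f_i|\log f_i|.
\]
In case (a) this is at most $\int f|\log f|+H(p)$, and $r\in D_{m+n}$ by (C3). In case (b) it is finite because $t|\log t|\le1+t^2$, and $r\in D_{m+n}$ by (C1). In both cases $f,f_i\in D_m$ by (C2). Since $r_2$ is uniform on the unit cube, \eqref{eq:two} reads
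\begin{equation}\label{eq:posterior}
F(f)+\int G\Big(\sum_ip(i|x)\,g_i\Big)f(x)\dd x=\sum_ip_iF(f_i),\qquad p(i|x)=\frac{p_if_i(x)}{f(x)}.
\end{equation}
In case (a), $p(\cdot|x)$ is a point mass, and the integrand vanishes by Step 3. This proves \eqref{eq:countable} in case (a), and by symmetry the same statement holds for $G$. In case (b), the mean of $H(p(\cdot|x))$ is at most $H(p)$. So for almost every $x$, the conditional density $\sum_ip(i|x)g_i\in D_n$ is a disjoint mixture whose weights have finite entropy. By case (a) for $G$ and Step 3, the integrand in \eqref{eq:posterior} vanishes again.

\smallskip\noindent\emph{Step 5: all densities.} Suppose first that $f$ is bounded and supported in $\Lambda=[-N,N]^m$, with $N$ an integer. Dyadic step functions are dense in $L^2(\Lambda)$, so $f=\sum_{i\geq1}s_i$ for dyadic step functions $s_i$ on $\Lambda$ with $\|s_i\|_2=O(2^{-i})$. Let $s_i^\pm$ be their positive and negative parts, and put
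\[
a_i^\pm=s_i^\pm+2^{-i}\mathbf 1_\Lambda,\qquad a^\pm=\sum_ia_i^\pm .
\]
The mass of $a_i^\pm$ lies between two fixed positive multiples of $2^{-i}$, and $\|a_i^\pm\|_2=O(2^{-i})$. After normalization, $a^+$ and $a^-$ are therefore mixtures of step densities that satisfy (b), with weights of finite entropy. So $F$ vanishes on both. Since $f+a^-=a^+$, Step 2 gives $F(f)=0$.

Now let $f\in D_m$ be arbitrary, and let $\xi$ have density $f$. The variable $J=(\fl\xi,\fl{\log f(\xi)})$ has finite entropy, because its second component has finite mean. The densities of $\xi$ conditioned on the values of $J$ are disjoint, bounded and compactly supported. Case (a) of \eqref{eq:countable} gives $F(f)=0$. By symmetry $G=0$. \qed
\end{proof}

\subsection{Links and main result}

\begin{proposition}\label{prop:class}
Let $(\Sinf,\sh N)$ be atomistic. If some elementary observable has no link, then $H^1(\Sinf,\sh F)$ is infinite-dimensional. Otherwise it is isomorphic to the space of real families $(b_X,c_X)$, indexed by the elementary observables, such that
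\begin{equation}\label{eq:constraints}
\begin{aligned}
b_X&=b_Y&&\text{if $X$ and $Y$ are compatible,}\\
c_X&=c_Y+b_Y\log|T|&&\text{for every link $T:E_X\to E_Y$.}
\end{aligned}
\end{equation}
The corresponding cocycle is
\begin{equation}\label{eq:formula}
\Phi_Z(\rho)=b\,S_{\mu_B}\big((\pi_B)_*\rho\big)+\sum_{X\in B}c_X ,
\end{equation}
where $B$ is any frame of the direction of $\rho$ and $b$ is the common value of $b_X$ on $\sh S_Z$. (For $B=\emptyset$ the right side is $0$.)
\end{proposition}

\begin{proof}
Suppose that every elementary observable has a link, and let $\Phi$ be a cocycle. Let $T:E_X\to E_Y$ be a link, let $\xi$ have a law $\rho\in\sh Q(X)$ with a density, and let $e\in E_Y$. The law of $(\xi,T\xi+e)$ belongs to $\sh Q(X\wedge Y)$, and its conditionals given $X$ or given $Y$ are Dirac masses. Applying \eqref{eq:cocycle} in both orders, we get
\begin{equation}\label{eq:link}
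\Phi_X(\rho)=\Phi_Y\big((T+e)_*\rho\big)\qquad\text{for all }e\in E_Y.
\end{equation}
A translation of $\rho$ only changes $e$, so $\Phi_X$ is invariant under translations.

For any distinct compatible elementary $X$ and $Y$, equations \eqref{eq:product} and \eqref{eq:cocycle} show that $(\Phi_X,\Phi_Y)$ satisfies \eqref{eq:two}. By Proposition~\ref{prop:core}, $\Phi_X=b_XS_{\mu_X}+c_X$ on laws with a density, with $b_X=b_Y$. These coefficients are unique, and \eqref{eq:link} gives the second line of \eqref{eq:constraints}. The remaining laws in $\sh Q(X)$ are Dirac masses. So the coefficients determine $\Phi$ on elementary observables, and then on all their products by \eqref{eq:cocycle} and induction.

Conversely, assume \eqref{eq:constraints}. Each exchange in Lemma~\ref{lem:frames}(iii) changes the right side of \eqref{eq:formula} by $b\log|T|+c_Y-c_X=0$, so $\Phi_Z$ is well defined. Let $Z=Y\wedge W$ and $\rho\in\sh Q(Z)$, and use a frame $B'\cup B''$ as in Lemma~\ref{lem:frames}(ii). On the carrier of $\rho$, conditioning on $Y$ is the same as conditioning on $\pi_{B'}$, and $B''$ is a frame of the direction of almost every $\rho_{W|y}$. Lemma~\ref{lem:renyi}, applied to $(\pi_{B'},\pi_{B''})$, shows that $y\mapsto\Phi_W(\rho_{W|y})$ is integrable and that \eqref{eq:cocycle} holds. Since $\rho_{W|y}$ always depends only on the marginal on $E_{Y\wedge W}$, it also follows that $\Phi_W\in\sh F(W)$.

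Finally, suppose that the elementary observable $X$ has no link. By Lemma~\ref{lem:frames}(iii), it belongs to all the frames of a given direction or to none. For a bounded continuous function $u$ on $E_X$, put $\Phi^u_Z(\rho)=\int u\dd\rho_X$ if the frames of the direction of $\rho$ contain $X$, and $\Phi^u_Z(\rho)=0$ otherwise. In Lemma~\ref{lem:frames}(ii), $X$ lies in $B'\cup B''$ if and only if it lies in exactly one of the two sets. Moreover $\int u\dd\rho_X$ is the mean of its conditional values. Hence $\Phi^u$ is a cocycle, and the linear map $u\mapsto\Phi^u$ is injective. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $(\Sinf,\sh N)$ be a connected linear structure, with laws in an admissible class. For $\rho\in\sh Q(Z)$, denote its direction by $A$.
\begin{enumerate}
\item[(i)] If $\Gamma=\{1\}$, then $H^1(\Sinf,\sh F)\cong\Rr^2$. The $1$-cocycles are exactly the families
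\[
\Phi_Z(\rho)=b\,S_{\mu_A}(\rho)+c\dim A,\qquad b,c\in\Rr .
\]
\item[(ii)] If $\Gamma\neq\{1\}$, then $H^1(\Sinf,\sh F)\cong\Rr$. The $1$-cocycles are exactly the families $\Phi_Z(\rho)=c\dim A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Linked observables are compatible and have ranges of the same dimension. So all elementary $E_X$ have one dimension $d$, and in \eqref{eq:constraints} all the $b_X$ have one value $b$. Summing along closed chains gives $b\log\gamma=0$ for every $\gamma\in\Gamma$. Since all the $|T|$ lie in $\Gamma$, all the $c_X$ have one value $cd$. Conversely, these conditions imply \eqref{eq:constraints}. Now apply \eqref{eq:formula}, noting that $d|B|=\dim A$. \qed
\end{proof}

\begin{corollary}\label{cor:matroid}
Let $\lambda_1,\dots,\lambda_N$, $N\geq2$, be nonzero, pairwise nonproportional linear forms whose matroid is connected. Let $\Sinf$ consist of the intersections of their kernels, with standard supports. Then $H^1(\Sinf,\sh F)$ has dimension $2$ if the matroid is regular, and dimension $1$ otherwise.
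\end{corollary}

\begin{proof}
The elementary observables are the $\lambda_i$. Multiplication by $\tau\neq0$ is a link from $\lambda_i$ to $\lambda_j$ if and only if the span of some subfamily contains $\lambda_j-\tau\lambda_i$ but not $\lambda_i$. Passing to a minimal subfamily, this means that $\tau=-a_i/a_j$, where $\sum a_k\lambda_k=0$ is the relation of a circuit containing $i$ and $j$. So the structure is connected. It is unimodular if and only if the forms can be rescaled so that every circuit has a relation with coefficients $\pm1$.

A matroid is regular precisely when it has some real representation with this last property \cite{Tutte}. Regular matroids are binary, and two representations of a binary matroid over the same field differ by a linear isomorphism and a rescaling of the vectors \cite{BL}; see also \cite[Ch.~6]{Oxley}. Hence unimodularity is equivalent to regularity. \qed
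\end{proof}

For instance, the four forms $\xi$, $\eta$, $\xi+\eta$, $\xi+2\eta$ on $\Rr^2$ give two links from $\eta$ to $\xi$, with Jacobians $1$ and $2$. By \eqref{eq:link}, every cocycle takes the same value on the law of $\xi$ as on its dilation by $2$. So no fixed choice of reference measures makes the entropy a cocycle on this structure.

\begin{remark}
The structure need not be atomistic for the following conclusion. Let $Z$ be a product of elementary observables in any linear structure, and suppose that the products of the elementary observables in $\sh S_Z$ form a connected structure. Then for each cocycle there is $b\in\Rr$ such that, for \emph{every} $X\in\sh S_Z$ and every Lebesgue measure $\mu$ on $E_X$, the difference $\Phi_X(\rho)-bS_\mu(\rho)$ is constant on the laws $\rho\ll\mu$ in $\sh Q(X)$. To see this, write $E_Z\cong E_X\times\ker\pi^{XZ}$ and let $\sigma$ be the product of $\rho$ with the uniform law on a fixed cube. Then $\sigma\in\sh Q(Z)$ by (C3), $\Phi_X(\rho)=\Phi_Z(\sigma)-X.\Phi_Z(\sigma)$ by \eqref{eq:cocycle}, and Theorem~\ref{thm:main} computes $\Phi_Z$.
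\end{remark}

\subsection{Moving reference measures}

Let $\widetilde{\sh Q}(X)$ be the set of pairs $(\rho,M)$, where $\rho\in\sh Q(X)$ and $M$ is a Euclidean metric on the direction $A$ of $\rho$. Under an arrow $\pi$, the marginal receives the quotient metric on $\pi(A)$, and the conditionals receive the restriction of $M$ to $A\cap\ker\pi$. Quotients and restrictions of metrics are transitive. For $A''\subset A'\subset A$, restriction to $A'$ also commutes with the quotient by $A''$. So the construction of Section~\ref{sec:laws} gives a module $\widetilde{\sh F}$ of functions on $\widetilde{\sh Q}$. It imposes no condition on the dependence on $M$, and it contains $\sh F$.

The metric determines a Lebesgue measure $\mu_M$ on the carrier, and $(\rho,M)\mapsto S_{\mu_M}(\rho)$ is a cocycle on every linear structure. Indeed, let $Z=X\wedge Y$ and $K=A\cap\ker\pi^{XZ}$. For the transported metrics, $\pi^{YZ}$ is isometric on $K$, and $\pi^{XZ}$ is isometric on the orthogonal complement $K^\perp$ in $A$. So \eqref{eq:cocycle} is Lemma~\ref{lem:renyi} for $A=K^\perp\oplus K$.

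On a connected structure, define $\nu(A,M)>0$ by $(\pi_B)_*\mu_M=\nu(A,M)\mu_B$, for a frame $B$ of $A$. Its class modulo $\Gamma$ is independent of $B$ by Lemma~\ref{lem:frames}(iii).

\begin{theorem}\label{thm:metric}
Let $(\Sinf,\sh N)$ be a connected linear structure, with laws in an admissible class. The $1$-cocycles with coefficients in $\widetilde{\sh F}$ are exactly the families
\begin{equation}\label{eq:metric}
\Phi_Z(\rho,M)=b\,S_{\mu_M}(\rho)+c\dim A+\ell\big(\nu(A,M)\big),
\end{equation}
where $b,c\in\Rr$ and $\ell:\Rr_{>0}\to\Rr$ is a group homomorphism that vanishes on $\Gamma$. Thus
\[
H^1(\Sinf,\widetilde{\sh F})\cong\Rr^2\oplus\operatorname{Hom}(\Rr_{>0}/\Gamma,\Rr).
\]
In particular, if $\Sinf$ consists of all subspaces of $E$ and $\dim E\geq2$, the entropy and the dimension form a basis of $H^1(\Sinf,\widetilde{\sh F})$.
\end{theorem}

\begin{proof}
The first two terms of \eqref{eq:metric} are cocycles. For a frame as in Lemma~\ref{lem:frames}(ii), the map $\pi_B$ is block triangular on $K^\perp\oplus K$. So $\nu$ is multiplicative, and the third term is a cocycle too. The values on one elementary observable determine $b$, $c$ and $\ell$.

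Let $\Phi$ be any cocycle and $T:E_X\to E_Y$ a link. Transporting a metric $M$ from $E_X$ to the graph of $T$, the proof of \eqref{eq:link} gives
\begin{equation}\label{eq:link2}
\Phi_X(\rho,M)=\Phi_Y\big((T+e)_*\rho,T_*M\big).
\end{equation}
So each $\Phi_X(\cdot,M)$ is invariant under translations. For arbitrary metrics $M$ on $E_X$ and $M'$ on $E_Y$, the cocycle equations for their orthogonal sum show that $\Phi_X(\cdot,M)$ and $\Phi_Y(\cdot,M')$ satisfy \eqref{eq:two}. By Proposition~\ref{prop:core} and connectedness, there is a single $b$ such that
\[
\Phi_X(\rho,M)=b\,S_{\mu_M}(\rho)+\kappa_X(\Sigma)
\]
for all elementary $X$ and all laws with a density, for some functions $\kappa_X$. Here $\Sigma$ is the inverse of the matrix of $M$, in coordinates for which $\mu_X$ is the standard Lebesgue measure. Note that $\nu(E_X,M)=(\det\Sigma)^{-1/2}$.

Let $X$ and $Y$ be linked. Take positive definite $\Sigma,\Sigma'$, vectors $u,v$ with $u^\top\Sigma^{-1}u=v^\top\Sigma'^{-1}v=1$, and $t\in(0,1]$. Consider the metric on $E_X\times E_Y$ with inverse matrix
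\[
\begin{pmatrix}\Sigma&\sqrt{1-t}\;uv^\top\\ \sqrt{1-t}\;vu^\top&\Sigma'\end{pmatrix}.
\]
Marginalization gives the diagonal blocks. Conditioning gives the Schur complements $\Sigma-(1-t)uu^\top$ and $\Sigma'-(1-t)vv^\top$, which are positive definite. Equation \eqref{eq:cocycle}, in both orders, yields
\[
\kappa_X\big(\Sigma-(1-t)uu^\top\big)-\kappa_X(\Sigma)=\kappa_Y\big(\Sigma'-(1-t)vv^\top\big)-\kappa_Y(\Sigma').
\]
Both sides therefore equal a function $k(t)$ of $t$ alone, which by connectedness is the same for all elementary observables. Performing the subtraction with $(u,t)$ and then with $(\sqrt t\,u,s)$ is the same as performing it with $(u,st)$. Hence $k(st)=k(s)+k(t)$, and $k$ extends to a homomorphism on $\Rr_{>0}$.

The subtraction multiplies $\det\Sigma$ by $t$, and every subtraction of a matrix $ww^\top$ that leaves $\Sigma$ positive definite has this form. So $\kappa_X(\Sigma)-k(\det\Sigma)$ is unchanged when a matrix $ww^\top$ is added to $\Sigma$. It thus takes the same value at $\Sigma_1$, $\Sigma_1+\Sigma_2$ and $\Sigma_2$, and is a constant $c_X$. With $\ell(s)=k(s^{-2})$, we have $\kappa_X=\ell(\nu)+c_X$.

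Since $\nu(E_Y,T_*M)=\nu(E_X,M)/|T|$, equation \eqref{eq:link2} gives $c_Y=c_X+\ell(|T|)$. Summing along closed chains shows that $\ell$ vanishes on $\Gamma$, and then all the $c_X$ are equal. So \eqref{eq:metric} holds on elementary observables, and by \eqref{eq:cocycle} on all observables. The last assertion follows from Example~\ref{ex:basic}. \qed
\end{proof}

If $\Phi$ is measurable in $M$, then $\ell$ is a multiple of the logarithm. For such cocycles the third term of \eqref{eq:metric} vanishes whenever $\Gamma\neq\{1\}$.

\subsection{Discrete observables and sharpness}

We now return to the mixed model of \cite{V21}. Let $\Sinf_d$ be any information structure with finite sets $E_Y$. The objects of $\Sinf\times\Sinf_d$ are the pairs $\langle X,Y\rangle$, with values in $E_X\times E_Y$. Let $\sh Q(\langle X,Y\rangle)$ consist of the laws whose marginal on $E_X$ is in $\sh Q(X)$. Directions and metrics refer to this marginal.

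Let $(\xi,\eta)$ have such a law. Identify $E_Y$ with a set of integers, and let $U$ be independent and uniform on $[0,1)$. The log-density of $(\xi,\eta+U)$ is that of $\xi$ plus $\log\mathbb P(\eta|\xi)$, and the latter has $L^1$ norm at most $\log|E_Y|$. By (C3), the law of $(\xi,\eta+U)$ is in $\sh C$. Conditioning $\xi$ on $\eta+U$ is the same as conditioning on $\eta$, so (C2) shows that $\sh Q$ is adapted. We define $\sh F$ and $\widetilde{\sh F}$ as before. The same coding extends Lemma~\ref{lem:renyi} to entropies relative to products of Lebesgue and counting measures.

\begin{theorem}\label{thm:mixed}
Let $(\Sinf,\sh N)$ be a connected linear structure, with laws in an admissible class. For coefficients in $\sh F$ or in $\widetilde{\sh F}$, restriction from $\Sinf\times\Sinf_d$ to $\Sinf$ is an isomorphism on $H^1$. A cocycle on $\Sinf$ with entropy coefficient $b$ (zero in Theorem~\ref{thm:main}(ii)) extends by
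\begin{equation}\label{eq:mixed}
\Phi_{\langle X,Y\rangle}(\rho)=bH(\rho_Y)+\sum_{y\in E_Y}\rho_Y(y)\,\Phi_X(\rho_{X|y}).
\end{equation}
\end{theorem}

\begin{proof}
Conditioning on a discrete observable does not change the metric, which we omit. Let $\Phi$ be a cocycle on the product, $p$ a law on $E_Y$, and $X$ an elementary observable. Take uniform laws $f_y$ on disjoint cubes of $E_X$. For $\rho=\sum_yp(y)f_y\otimes\delta_y$, equation \eqref{eq:cocycle} in both orders gives
\[
\Phi_Y(p)=\Phi_X\Big(\sum_yp(y)f_y\Big)-\sum_yp(y)\Phi_X(f_y)=bH(p),
\]
by Theorem~\ref{thm:main} or \ref{thm:metric}. Then \eqref{eq:cocycle} forces \eqref{eq:mixed} for every $X$, so restriction is injective.

Conversely, the right side of \eqref{eq:mixed} is obtained from the formula of Theorem~\ref{thm:main} or \ref{thm:metric} by taking the entropy relative to the product of the reference measure with the counting measure. This entropy term is a cocycle by the extended Lemma~\ref{lem:renyi}. The other terms depend only on the direction and the metric, so they remain cocycles. \qed
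\end{proof}

Among atomistic structures with at least one elementary observable, connectedness is necessary for all cocycles to be combinations of entropy and dimension. If some elementary observable has no link, the cohomology is infinite-dimensional. If all have links but there are several components, take $b_X=0$ in Proposition~\ref{prop:class}, with $c_X=1$ on one component and $c_X=0$ on the others.

A hypothesis on the laws beyond adaptedness is also needed. On a unimodular structure, the finite mixtures $\sum p_i\gamma_i$ of gaussian laws with a common carrier form an adapted family. Distinct gaussian densities are linearly independent \cite{YS}, so
\[
\Psi\Big(\sum_ip_i\gamma_i\Big)=\sum_ip_iS_{\mu_A}(\gamma_i)
\]
is well defined; it corresponds to the term with coefficient $a-b/2$ in \cite[Eq.~(14)]{V21}. The conditionals of a mixture are the mixtures of the conditionals, with the posterior weights. Hence the chain rule for each $\gamma_i$ shows that $\Psi$ is a cocycle. It agrees with the entropy on gaussian laws but, by strict concavity, not on proper mixtures. So it is not a combination of entropy and dimension.

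\begin{thebibliography}{99}
\bibitem{AD} Acz\'el, J., Dar\'oczy, Z.: On Measures of Information and Their Characterizations. Academic Press (1975)
\bibitem{BB} Baudot, P., Bennequin, D.: The homological nature of entropy. Entropy \textbf{17}(5), 3253--3318 (2015)
\bibitem{BC} Bobkov, S.G., Chistyakov, G.P.: Entropy power inequality for the R\'enyi entropy. IEEE Trans. Inform. Theory \textbf{61}(2), 708--714 (2015)
\bibitem{BL} Brylawski, T.H., Lucas, D.: Uniquely representable combinatorial geometries. In: Teorie Combinatorie (Rome, 1973), vol.~I, pp. 83--104. Accademia Nazionale dei Lincei (1976)
\bibitem{CP} Chang, J.T., Pollard, D.: Conditioning as disintegration. Statistica Neerlandica \textbf{51}(3), 287--317 (1997)
\bibitem{Hatori} Hatori, H.: A note on the entropy of a continuous distribution. K\=odai Math. Sem. Rep. \textbf{10}, 172--176 (1958)
\bibitem{LKS} Lazovskiy, V.A., Kazantsev, V.B., Stasenko, S.V.: Moment classes in information cohomology: injectivity into functional coefficients. arXiv:2611.41289 (2026)
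\bibitem{Oxley} Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
\bibitem{Renyi} R\'enyi, A.: On the dimension and entropy of probability distributions. Acta Math. Acad. Sci. Hungar. \textbf{10}, 193--215 (1959)
\bibitem{Tutte} Tutte, W.T.: A homotopy theorem for matroids, I, II. Trans. Amer. Math. Soc. \textbf{88}, 144--174 (1958)
\bibitem{Tverberg} Tverberg, H.: A new derivation of the information function. Math. Scand. \textbf{6}, 297--298 (1958)
\bibitem{V19} Vigneaux, J.P.: Topology of Statistical Systems: A Cohomological Approach to Information Theory. Ph.D. thesis, Universit\'e de Paris (2019)
\bibitem{V20} Vigneaux, J.P.: Information structures and their cohomology. Theory Appl. Categ. \textbf{35}(38), 1476--1529 (2020)
\bibitem{V21b} Vigneaux, J.P.: Entropy under disintegrations. arXiv:2102.09584 (2021)
\bibitem{V21} Vigneaux, J.P.: Information cohomology of classical vector-valued observables. arXiv:2107.04377 (2021)
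\bibitem{YS} Yakowitz, S.J., Spragins, J.D.: On the identifiability of finite mixtures. Ann. Math. Statist. \textbf{39}, 209--214 (1968)
\end{thebibliography}

\end{document}
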